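# Fault Ride-Through of Ad Hoc DC Microgrids with Diode-Buffered Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ad hoc microgrids are wired by their users, so short circuits and interruptions must be expected in networks that nobody has analyzed. We determine how much faulting such a network can survive when its sources are ideal and each constant power load is fed through an ideal diode, a resistor, and a capacitor. Faults may have any type, number, and location. Only their timing is restricted, by an availability $\eta$ and a burst length. Suppose that all lines share one time constant and that the topology is restored after each fault. If the static loadability exceeds $1/\eta$ by a prescribed margin, every load stays above its minimum voltage under all such faults and all demand variations within its rating. If it falls short by that margin, some fault sequence causes a violation. The component values depend on the margin, but not on the size or topology of the network. For unequal time constants and for arbitrary rewiring, we prove sufficient conditions under a stricter timing constraint and bounds on total load, resistance, and post-fault currents.

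## I. Introduction

A community that can assemble its own power network from modular sources, loads, and cables need not wait for a utility or pay for a planning study. Belk, Inam, Perreault, and Turitsyn [1] formulated the control problem behind this idea: find constraints on the units that make every interconnection stable. They studied small perturbations of an equilibrium, and asked how such networks respond to routine switching and emergency faults.

Three features make this question difficult:

1. a fault drives the system far from equilibrium and leaves behind line currents that depend on the unknown topology,
2. the next fault or load step may arrive before the network has settled, and
3. a guarantee is needed at every load, however small, whereas energy functions control sums over all loads.

Cavanagh, Belk, and Turitsyn [2] obtained topology-independent capacitor sizes for a single load step from equilibrium, under bounds on total load and resistance. Later work gives small-signal certificates for general loads [3], regions of attraction for a given network [4], decentralized passivity criteria [5], and voltage safety under finite-energy disturbances [6]. We know of no topology-independent voltage guarantee that covers short circuits.

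No such guarantee is possible for the load unit of [1], [2]. Its capacitor sits directly on the bus, so a bolted fault there empties it whatever its size. The familiar remedy is a blocking diode [7], and passive damping is a familiar way to stabilize constant power loads [8]. The problem is to size these components once for all networks, and to find out what they then achieve.

In this paper we solve that problem for ideal sources and lines with a common time constant $\tau$. If the resistor and capacitor of each load have time constant at least $\tau$, the inductive network obeys a comparison principle that is unaffected by the currents a fault leaves behind. Ride-through of temporary faults then lies between two static load-flow tests, Eqs. (11) and (14). A single choice of components makes these tests agree to any prescribed accuracy on all such networks (Theorem 3). No bound on the number of buses, total load, or total resistance is needed. Section V gives sufficient conditions for unequal time constants and changing topologies, where we do use bounds like those of [1].

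We draw on the reduction of networks with a common time constant [9], comparison arguments for cooperative systems [10], rate-latency constraints from network calculus [11], and the squared-voltage coordinates used in dc optimal power flow [12].

## II. Models and Notation

In this section we add a load front end and a fault model to the network of [1]. Throughout, $v_{\rm ref}/2\le v_{\min}<v_{\rm ref}$, $D=v_{\rm ref}-v_{\min}$, and $[x]_+=\max(x,0)$.

### A. Network Structure

The network is a finite connected graph with incidence matrix $\nabla$. Its buses form nonempty sets of sources $\mathcal V_s$ and loads $\mathcal V_l$. Line $\alpha$ has resistance $R_\alpha>0$, and $R=\operatorname{diag}[R_\alpha]$. Define

$$q(v)=-\nabla^\top R^{-1}\nabla v,\qquad q_k(v)=\sum_l g_{kl}(v_l-v_k),\tag{1}$$

where $g_{kl}\ge0$ is the conductance joining $k$ and $l$. Two facts follow term by term:

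- **(Q1)** If $v-v'$ attains its minimum at $k$, then $q_k(v)\ge q_k(v')$. Equality requires that every neighbor of $k$ also attain the minimum.
- **(Q2)** If $F$ is differentiable and convex on an interval containing the entries of $z$, then $q_k(F(z))\ge F'(z_k)q_k(z)$. The inequality is reversed for concave $F$.

Let $Z$ be the inverse of the load block of $\nabla^\top R^{-1}\nabla$. Its entries are nonnegative. If $v=x$ at every source, then $x-v=Zq(v)$ on the loads.

### B. Power Lines (Edges)

Each line has inductance $L_\alpha=\tau_\alpha R_\alpha>0$ and obeys

$$L_\alpha\dot i_\alpha=-R_\alpha i_\alpha+(\nabla v)_\alpha.\tag{2}$$

We call the network *matched* if $\tau_\alpha=\tau$ for every line. This holds when all lines are cut from one type of cable, whatever their lengths.

### C. Sources/Loads (Nodes)

As in [2], every source holds its bus at $v_{\rm ref}$. Load $k$ has rating $p_k>0$ and an arbitrary measurable demand $\pi_k(t)\in[0,p_k]$. It is connected across a capacitor with voltage $w_k$, which is fed from the bus through an ideal diode and a resistor $r_k$. The current $I_k=-(\nabla^\top i)_k$ taken from the network satisfies

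$$I_k=\frac{[v_k-w_k]_+}{r_k},\qquad C_k\dot w_k=I_k-\frac{\pi_k}{w_k}.\tag{3}$$

All units are scaled copies of one design with parameters $c,\rho>0$:

$$C_k=c\,p_k,\qquad r_k=\rho/p_k,\qquad \theta:=\rho c\ge\tau.\tag{4}$$

We write $\delta=\rho/v_{\min}^2$. This is the resistor loss as a fraction of rated power, in steady state at minimum voltage.

Equations (2) and (3) form a differential inclusion. Its right side is a locally Lipschitz function of the state, minus the normal cone of the polyhedral cone $\{i:I\ge0\}$. From each initial state with $I\ge0$ there is therefore a unique absolutely continuous solution $(i,w)$, which we follow for as long as $w>0$ [13]. Differential relations are understood almost everywhere. In particular, $I_k=0$ implies $\dot I_k=0$.

### D. Faults

A *schedule* is a locally finite family of disjoint, possibly adjacent, *healthy intervals* $[s_n,t_n)\subset[0,\infty)$. On these the model above holds. All other times are *disturbed*.

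At disturbed times we assume only the capacitor equation in (3), with an arbitrary locally integrable $I_k\ge0$. At each *restart* $s_n$ the line currents may take any values with $I\ge0$. The capacitor voltages are continuous throughout. This covers simultaneous short circuits, arcs, open lines, source outages, and breaker operations without requiring a model of any of them.

Line currents need time to build up after a restart. We therefore set $\chi(t)=1-e^{-(t-s_n)/\tau}$ on $[s_n,t_n)$ and $\chi=0$ at disturbed times. Fix an availability $\eta\in(0,1)$ and a burst length $\sigma\ge\tau$. A schedule is *admissible* if

$$\int_s^t\chi\ \ge\ \eta\,(t-s-\sigma)\qquad\text{for all }0\le s\le t.\tag{5}$$

Each fault is thus charged its duration plus at most $\tau$. Equivalently, the *backlog*

$$\beta(t)=\max_{0\le s\le t}\int_s^t\Big(1-\frac{\chi}{\eta}\Big)\tag{6}$$

never exceeds $\sigma$. The backlog is nonnegative and Lipschitz, with $1-\chi/\eta\le\dot\beta\le1$.

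The network *rides through* if every trajectory starting from $w=v_{\rm ref}$ keeps $w_k\ge v_{\min}$ at all loads and times, for every admissible schedule and every demand.

### E. Static Loadability

For $x\ge y>0$, let $\Gamma(x,y)$ be the largest $\gamma$ for which some voltage profile $z$ satisfies

$$z_k=x\ \ (k\in\mathcal V_s),\qquad y\le z_k\le x,\quad z_kq_k(z)\ge\gamma p_k\ \ (k\in\mathcal V_l).\tag{7}$$

The maximum exists by compactness. We put $\Gamma(x,y)=0$ for $x<y$.

Starting from such a profile, the monotone iteration $z\mapsto x-\gamma Z(p/z)$ increases to a load-flow solution. Hence $\Gamma(x,y)$ is the usual loadability with source voltage $x$ and voltage floor $y$; see [14] for the static theory. We write $\Gamma_0=\Gamma(v_{\rm ref},v_{\min})$.

## III. Dynamics and Comparison of Trajectories

In this section the network is matched and we work on one healthy interval.

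### A. Representation of the System

Applying $-\nabla^\top R^{-1}$ to (2) gives

$$\tau\dot I_k+I_k=q_k(v).\tag{8}$$

Let $u_k=w_k+r_kI_k=\max(v_k,w_k)$ be the voltage just behind the diode. At a conducting load ($I_k>0$) we have $v_k=u_k$. At a blocked load ($I_k=0$) we have $v_k\le u_k$ and, by (8), $q_k(v)=0$. With $\lambda=\theta/\tau\ge1$, Eqs. (3) and (8) give

$$C_k\dot u_k=\lambda q_k(v)-(\lambda-1)\frac{u_k-w_k}{r_k}-\frac{\pi_k}{w_k}.\tag{9}$$

The right side is nondecreasing in $w_k$ and in the neighboring bus voltages. This is the purpose of the constraint $\theta\ge\tau$.

### B. Barriers

For $u$ defined on all buses and $w$ on the loads, put

$$\begin{aligned}
A_k(u,w)&=\frac{u_k-w_k}{r_k}-\frac{p_k}{w_k},\\
B_k(u,w)&=\lambda[q_k(u)]_+-(\lambda-1)\frac{u_k-w_k}{r_k}-\frac{p_k}{w_k}.
\end{aligned}\tag{10}$$

A positive, absolutely continuous pair $(\underline u,\underline w)$ is a *lower barrier* if $\underline u\le v_{\rm ref}$ at the sources and, at every load,

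$$q_k(\underline u)>0,\qquad C_k\dot{\underline w}_k\le A_k(\underline u,\underline w),\qquad C_k\dot{\underline u}_k\le B_k(\underline u,\underline w).$$

A positive, absolutely continuous pair $(\bar u,\bar w)$ is an *upper barrier* if $\bar u\ge v_{\rm ref}$ at the sources and the two differential inequalities are reversed. No sign condition is placed on $q(\bar u)$. We write $\underline I_k=(\underline u_k-\underline w_k)/r_k$ and define $\bar I_k$ likewise.

Consider a lower barrier and the violation

$$\mu=\max_{k\in\mathcal V_l}\max(\underline u_k-u_k,\ \underline w_k-w_k,\ 0).$$

We first claim that $v\ge\underline u-\mu$ at every bus. This holds at sources and conducting loads. If it failed elsewhere, $v-\underline u$ would be minimized at a blocked load $k$. Then (Q1) would give $0=q_k(v)\ge q_k(\underline u)>0$, which is impossible.

At almost every time with $\mu>0$, the derivative of $\mu$ equals that of any term attaining the maximum. There are two cases:

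1. If $w_k=\underline w_k-\mu$, then $I_k\ge\underline I_k$. We compare (3) with $A_k$.
2. If $u_k=\underline u_k-\mu$, then $I_k\le\underline I_k$. The claim and $v_k\le u_k$ show that $k$ minimizes $v-\underline u$, so $q_k(v)\ge q_k(\underline u)$. We compare (9) with $B_k$.

In both cases

$$C_k\dot\mu\le\frac{p_k}{w_k}-\frac{p_k}{\underline w_k}\le\frac{p_k}{w_k\underline w_k}\,\mu.$$

By Gronwall's inequality, $\mu$ remains zero if it starts at zero.

For an upper barrier, assume full demand $\pi=p$ and let $\mu=\max_k\max(u_k-\bar u_k,\,w_k-\bar w_k,\,0)$. Since $v\le u$ at the loads, $v\le\bar u+\mu$ at every bus. If $w_k=\bar w_k+\mu$, then $I_k\le\bar I_k$. If $u_k=\bar u_k+\mu$, then $I_k\ge\bar I_k$. In that case we also have $q_k(v)\le[q_k(\bar u)]_+$, because a blocked load has $q_k(v)=0$ and a conducting one maximizes $v-\bar u$. Either way $C_k\dot\mu\le p_k\mu/(w_k\bar w_k)$, and Gronwall's inequality applies again. In summary:

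**Lemma 1.** *Consider a healthy interval of a matched network satisfying (4). If $(u,w)$ starts at or above a lower barrier at every load, it remains so for every demand. If it starts at or below an upper barrier and $\pi=p$, it remains so.*

## IV. Design Constraints

In this section we build barriers from static voltage profiles. The network is matched, has the same topology on all healthy intervals, and satisfies (4).

### A. Sufficient Condition for Ride-Through

Suppose that $\delta<\eta$, that the reduced source voltage $v_-$ below is real, and that

$$\Gamma(v_-,v_{\min})\ge\frac{1+\delta}{\eta-\delta},\qquad v_-=\sqrt{v_{\rm ref}^2-\frac{2\sigma}{c}-\frac{3\rho}{\eta}}.\tag{11}$$

Let $z$ be a profile in (7) that certifies this. We raise its squared voltages by an amount proportional to the unused backlog:

$$\underline w_k=\sqrt{z_k^2+\frac{2(\sigma-\beta)}{c}},\qquad \underline u_k=\underline w_k+\frac{\kappa}{\underline w_k},\qquad \kappa=\frac{\rho\chi}{\eta}.\tag{12}$$

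These formulas are used at all buses. At the loads they give $\underline I_k=p_k\chi/(\eta\underline w_k)$.

We check the static requirements first. Since $\kappa/\underline w_k^2\le\delta/\eta<1$,

$$\underline u_k^2\le\underline w_k^2+3\kappa\le v_{\rm ref}^2.$$

At a fixed time, write $\underline w_k=W(z_k)$ and $\underline u_k=F(z_k)$. Then

$$F'(z)=\frac{z}{W(z)}\Big(1-\frac{\kappa}{W(z)^2}\Big).$$

For $z\ge v_{\min}$, both factors lie in $(0,1]$ and are nondecreasing. Thus $F$ is convex, and (Q2) with (11) yields

$$q_k(\underline u)\ge\Big(1-\frac\delta\eta\Big)\frac{z_kq_k(z)}{\underline w_k}\ge\frac{(1+\delta)p_k}{\eta\,\underline w_k}>0.\tag{13}$$

Next we check the differential inequalities on a healthy interval. From $\dot\beta\ge1-\chi/\eta$,

$$C_k\dot{\underline w}_k=-\frac{p_k\dot\beta}{\underline w_k}\le\underline I_k-\frac{p_k}{\underline w_k}=A_k.$$

From $\tau\dot\chi+\chi=1$, $\dot\beta\le1$, and $\tau/c\le\rho$,

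$$\tau\dot{\underline I}_k+\underline I_k=\frac{p_k}{\eta\underline w_k}\Big(1+\frac{\tau\chi\dot\beta}{c\,\underline w_k^2}\Big)\le\frac{(1+\delta)p_k}{\eta\underline w_k}\le q_k(\underline u).$$

Therefore

$$C_k\dot{\underline u}_k=C_k\dot{\underline w}_k+\theta\dot{\underline I}_k\le A_k+\lambda\big(q_k(\underline u)-\underline I_k\big)=B_k,$$

and (12) is a lower barrier.

It remains to pass through the faults. Initially $w=v_{\rm ref}\ge\underline w$. At disturbed times $\underline w_k^2$ decreases at rate $2/c$, while $w_k^2$ decreases at most at that rate because $I_k\ge0$. At a restart $\chi=0$, so

$$u_k\ge w_k\ge\underline w_k=\underline u_k,$$

*whatever currents the fault has left in the lines*. Lemma 1 then preserves the ordering through the next healthy interval. Induction over the schedule gives the following.

**Theorem 1.** *A matched network satisfying (4), $\delta<\eta$, and (11) rides through. At every load and time,*

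$$w_k(t)^2\ \ge\ z_k^2+\frac{2(\sigma-\beta(t))}{c}\ \ge\ v_{\min}^2.$$

### B. Necessary Condition for Ride-Through

Condition (11) lowers the source voltage. The matching necessary condition raises the voltage floor:

$$\Gamma(v_+,v_\sigma)\ge\frac1\eta,\qquad v_+=\sqrt{v_{\rm ref}^2+\frac{2\tau}{c}+\frac{2\rho}{\eta}},\qquad v_\sigma=\sqrt{v_{\min}^2+\frac{2(\sigma-\tau)}{c}}.\tag{14}$$

Suppose that a network rides through although (14) fails, and choose $\gamma$ with $\Gamma(v_+,v_\sigma)<\gamma<1/\eta$.

We first construct a decreasing family of profiles. Hold the sources at $v_+$ and solve

$$\frac{dz_k}{ds}=q_k(z)-\frac{\gamma p_k}{z_k},\qquad z_k(0)=v_+,\qquad k\in\mathcal V_l.$$

The derivative $dz/ds$ starts negative and obeys a linear system with nonnegative off-diagonal coefficients. It therefore stays nonpositive, so $z_kq_k(z)\le\gamma p_k$ throughout. If $z$ stayed at or above $v_\sigma$, it would converge to a solution of (7), contradicting the choice of $\gamma$. Hence $0<\min_kz_k(s^*)<v_\sigma$ for some finite $s^*\ge0$.

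Next we choose the faults. Let $h>0$ solve $\int_0^h(1-e^{-t/\tau})\,dt=\eta h$. With all loads at full demand, apply:

1. $N$ adjacent healthy intervals of length $h$, each starting with $i=0$,
2. a disturbance of length $\sigma-\tau$ with $I=0$, and
3. a final, unbounded healthy interval.

On each of the first $N$ intervals, the running integral of $1-\chi/\eta$ is concave and vanishes at both ends, so it equals $\beta$. No healthy interval raises $\beta$ by more than $\int(1-\chi)\le\tau$. The schedule is therefore admissible, and $\beta\le\tau$ on $[0,Nh]$.

On $[0,Nh]$, evaluate $z$ at $s=s^*t/(Nh)$. Take $N$ so large that $c|z_k\dot z_k|\le1-\gamma\eta$, and define

$$\bar w_k^2=z_k^2-\frac{2\gamma\eta\beta}{c}-2\gamma\rho,\qquad \bar u_k^2=\bar w_k^2+2\gamma\rho\chi,$$

for as long as all $\bar w_k^2$ are positive. The choice of $v_+$ gives $\bar w\ge v_{\rm ref}$ initially, and $\bar u\ge v_{\rm ref}$ at the sources.

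At each time, $\bar u_k=\sqrt{z_k^2-a}$ with one constant $a\ge0$. This function of $z_k$ is concave. By (Q2) and the definition of $\bar I_k$,

$$[q_k(\bar u)]_+\le\frac{\gamma p_k}{\bar u_k},\qquad \frac{\gamma\chi p_k}{\bar u_k}\le\bar I_k=\frac{2\gamma\chi p_k}{\bar u_k+\bar w_k}\le\frac{\gamma\chi p_k}{\bar w_k}.$$

Differentiating the squared voltages now gives

$$\begin{aligned}
C_k\dot{\bar w}_k&\ge\frac{p_k}{\bar w_k}(\gamma\chi-1)\ge A_k(\bar u,\bar w),\\
C_k\dot{\bar u}_k&\ge\frac{p_k}{\bar u_k}\big(\lambda\gamma-(\lambda-1)\gamma\chi-1\big)\ge B_k(\bar u,\bar w).
\end{aligned}$$

So $(\bar u,\bar w)$ is an upper barrier. At each of the $N$ restarts $u=w\le\bar w=\bar u$, and Lemma 1 keeps $w\le\bar w$. Ride-through then forces $\bar w\ge v_{\min}$, so by continuity the barrier exists up to time $Nh$.

At that time some load has $w_k\le z_k(s^*)<v_\sigma$. The disturbance that follows reduces $w_k^2$ at rate $2/c$ for a time $\sigma-\tau$, which takes $w_k$ below $v_{\min}$. This contradiction proves the converse.

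**Theorem 2.** *Every matched network that satisfies (4) and rides through also satisfies (14).*

### C. The Ride-Through Threshold

We now close the gap between (11) and (14), uniformly over networks. For $v_{\min}<x'\le x$, apply to a profile the increasing affine map from $[v_{\min},x]$ onto $[v_{\min},x']$. It multiplies $q$ by $(x'-v_{\min})/(x-v_{\min})$ and each voltage by at least $x'/x$. Hence

$$\frac{\Gamma(x,v_{\min})}{x(x-v_{\min})}\quad\text{is nonincreasing in }x.\tag{15}$$

Given $0<\varepsilon<1$, choose

$$c=\frac{2\sigma+5\tau/\eta}{\varepsilon\,v_{\min}D},\qquad \rho=\frac{\tau}{c}.\tag{16}$$

Split $\varepsilon=\varepsilon_1+\varepsilon_2$, where $\varepsilon_2=2\tau/(\eta c\,v_{\min}D)$. Since $D\le v_{\min}$, we have $2\delta/\eta\le\varepsilon_2$, and so

$$\frac{\eta-\delta}{1+\delta}\ge(1-\varepsilon_2)\eta.$$

Also $v_->v_{\min}$, and

$$\begin{aligned}
v_-(v_--v_{\min})&\ge v_-^2-v_{\rm ref}v_{\min}\ge(1-\varepsilon_1)v_{\rm ref}D,\\
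v_+(v_+-v_{\min})&\le v_+^2-v_{\rm ref}v_{\min}\le(1+\varepsilon)v_{\rm ref}D.
\end{aligned}$$

By (15), $\Gamma(v_-,v_{\min})\ge(1-\varepsilon_1)\Gamma_0$ and $\Gamma(v_+,v_\sigma)\le\Gamma(v_+,v_{\min})\le(1+\varepsilon)\Gamma_0$. Theorems 1 and 2 now yield the main result.

**Theorem 3.** *Fix $\tau>0$, $\sigma\ge\tau$, and $\eta,\varepsilon\in(0,1)$, and size every load unit by (4) and (16). Then a matched network with ideal sources, of any size and any fixed topology,*

- *rides through if $(1-\varepsilon)\,\eta\,\Gamma_0\ge1$, and*
- *does not ride through if $(1+\varepsilon)\,\eta\,\Gamma_0<1$.*

The load that a network can carry through faults is therefore its static capacity multiplied by the availability, to within the factors $1\pm\varepsilon$. The burst length affects only the component sizes.

### D. Closed-Form Constraints

Let $\Delta=\max_k(Zp)_k$. Then

$$\frac{y(x-y)}{\Delta}\le\Gamma(x,y)\le\frac{x^2-y^2}{2\Delta}.\tag{17}$$

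For the lower bound, which is the feasibility estimate of [1], take $z=x-(x-y)Zp/\Delta$. For the upper bound, (Q2) gives $q_k(z^2/2)\ge\gamma p_k$, so $(x^2-z^2)/2\ge\gamma Zp$.

Under the assumptions $\delta<\eta$ and $v_-\ge v_{\min}$, ride-through is therefore guaranteed by

$$\Delta\le\frac{\eta-\delta}{1+\delta}\,v_{\min}(v_--v_{\min}).\tag{18}$$

Conversely, ride-through requires

$$\Delta\le\eta\Big(\frac{v_{\rm ref}^2-v_{\min}^2}{2}-\frac{\sigma-2\tau}{c}\Big)+\rho.\tag{19}$$

When the terms in $\tau$ and $\rho$ are negligible, these limits differ by a factor of at most $(v_{\rm ref}+v_{\min})/(2v_{\min})$, even for modest capacitors.

To remove the topology entirely, suppose that $\sum_kp_k\le p_\Sigma$ and that every load has a path of resistance at most $R_\Sigma$ to a source. Then $Z_{kl}\le Z_{kk}\le R_\Sigma$, so $\Delta$ may be replaced by $R_\Sigma p_\Sigma$ in (18). As $\eta\to1$ and $c\to\infty$ with $\rho=\tau/c$, this becomes the static constraint $R_\Sigma p_\Sigma\le v_{\min}D$ of [1].

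### E. Limits on Other Load Designs

Replace the load units by arbitrary devices that start with finite stored energies $E_k$, draw currents $I_k\ge0$, and keep their bus voltages in $[v_{\min},v_{\rm ref}]$ on healthy intervals. They may be active, communicate, and know the schedule in advance.

Continue the periodic interruptions of Section IV-B forever. By (8), $\tau Z\dot I+ZI=v_{\rm ref}-v\le D$. Since $I=0$ at each restart, $ZI\le D\chi$. Supplying full demand up to time $T$ requires $v_{\rm ref}\int_0^TI_k\ge p_kT-E_k$. Multiplying by $Z$, dividing by $T$, and letting $T\to\infty$ gives $\Delta\le\eta v_{\rm ref}D$. With (17), we obtain:

**Proposition 1.** *If devices of this kind sustain full demand in a matched network under every admissible schedule, then $\eta\Gamma_0\ge v_{\min}/v_{\rm ref}$.*

Within this class, no amount of control or storage improves the threshold $\eta\Gamma_0=1$ by more than the factor $v_{\rm ref}/v_{\min}$.

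### F. Current Limits, Surge Clamps, and Permanent Faults

Theorem 1 extends in three practical directions.

*Current-limited sources.* Let source $k$ fall below $v_{\rm ref}$ only when its output current is at its limit $I_k^{\max}$. Assume $I_k^{\max}\ge-q_k(z)$, its current in the static test. At the limit the current has zero derivative, so

$$q_k(v)=-I_k^{\max}\le q_k(z)\le F'(z_k)q_k(z)\le q_k(\underline u).$$

If such a source minimized $v-\underline u$ with a value below $-\mu$, then by (Q1) so would all its neighbors. By connectivity, so would a load or an unsaturated source, which was excluded in Section III-B. The rest of the proof is unchanged.

*Surge clamps.* A clamp across a capacitor that conducts only when $w_k>v_{\rm ref}$ has no effect on the proof. Whenever load $k$ violates a lower barrier (12), we have $w_k<v_{\rm ref}$.

*Permanent faults.* Suppose the topology changes at a restart, and that the old and new matched networks satisfy (11) with profiles $z$ and $z'$. Add $\frac c2\max_k[z_k'^2-z_k^2]_+$ to the backlog at that instant. Then $\underline w$ does not jump upward, and the conclusion holds for as long as the modified backlog is at most $\sigma$.

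## V. Unmatched Lines and Rewiring

Theorem 1 cannot hold unchanged for unmatched lines. Join a source to a load by two parallel lines with different time constants, and restart with a circulating current $i_1=-i_2$. While the diode blocks, the bus drop is $i_1(R_1L_2-R_2L_1)/(L_1+L_2)$, which decays exponentially. A large enough initial current keeps the diode blocked until the capacitor empties. We must therefore bound the currents at a restart.

### A. Assumptions

Define the resistive content

$$\Psi(i,w)=\tfrac12i^\top Ri+\sum_{k\in\mathcal V_l}\Big(\tfrac12r_kI_k^2+(w_k-v_{\rm ref})I_k\Big).$$

Along with (4), we assume:

1. Every line has $\tau_\alpha\le\tau$.
2. On every healthy interval, the bounds $p_\Sigma$ and $R_\Sigma$ of Section IV-D hold.
3. At every restart, $2\Psi\le P_0$ for a constant $P_0\ge0$. Reclosing onto de-energized lines gives $P_0=0$.

Put

$$M=\sqrt{P_0+\frac{D^2p_\Sigma}{\rho}},\qquad \nu=\frac{v_{\rm ref}\sqrt{R_\Sigma}}{\rho},\qquad \hat\tau=\frac43\,\nu M\tau.$$

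Let $H(s,t)$ be the healthy time in $[s,t]$, and $n(s,t)$ the number of healthy intervals meeting $[s,t]$. In place of (5) we require

$$\Big(1+\frac{\hat\tau}{2\theta}\Big)(t-s)+\hat\tau\,n(s,t)-\frac{H(s,t)}{\eta}<\sigma\qquad\text{for all }0\le s\le t.\tag{20}$$

We consider two cases:

- **(a)** The topology is fixed, $\delta<\eta$, and (11) holds.
- **(b)** The lines may be replaced arbitrarily at each restart, subject to the assumptions above, and

$$\rho\,e^{R_\Sigma p_\Sigma/\rho}\le\eta\,v_1(v_{\rm ref}-v_1),\qquad v_1=\sqrt{v_{\min}^2+2\sigma/c}.\tag{21}$$

Since $v_{\min}\ge v_{\rm ref}/2$, either case implies $\rho\le v_{\min}D$.

### B. Deviation from the Resistive Network

On a healthy interval, let $i^0$ minimize $\Psi(\cdot,w)$ subject to $I\ge0$. The optimality conditions give voltages $v^0$, equal to $v_{\rm ref}$ at the sources, with

$$Ri^0=\nabla v^0,\qquad I_k^0=q_k(v^0)=[v_k^0-w_k]_+/r_k.$$

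This is the same circuit without inductance. Note that $v^0=v_{\rm ref}-ZI^0\le v_{\rm ref}$ on the loads. Write

$$\xi=v-v^0,\quad J=I-I^0,\quad \|J\|_r^2=\sum_kr_kJ_k^2,\quad S^2=\sum_\alpha\frac{(L_\alpha\dot i_\alpha)^2}{R_\alpha},\quad X^2=\sum_\alpha\frac{(\nabla\xi)_\alpha^2}{R_\alpha}.$$

The diode law gives $\xi_kJ_k\ge r_kJ_k^2$. Multiplying $\nabla\xi=R(i-i^0)+L\dot i$ by $(\nabla\xi)^\top R^{-1}$ therefore gives $X^2+\|J\|_r^2\le XS$. In particular $X\le S$. Using Cauchy–Schwarz along a path to a source, we obtain

$$\|J\|_r\le S/2,\qquad r_k|J_k|\le|\xi_k|\le\sqrt{R_\Sigma}\,S.\tag{22}$$

### C. Voltage Bound

Set $S=0$ at disturbed times, let $\mathbf 1_H$ indicate healthy times, and define

$$\hat\beta(t)=\max_{0\le s\le t}\int_s^t\Big(1-\frac{\mathbf 1_H}{\eta}+\nu S\Big).$$

We work up to the first time, if there is one, at which $\hat\beta=\sigma$. Put $\underline w_k^2=z_k^2+2(\sigma-\hat\beta)/c$, where $z$ certifies (11) in case (a) and $z_k=v_{\min}$ in case (b). In both cases $v_{\min}\le\underline w_k\le v_{\rm ref}$.

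Suppose that on a healthy interval $\mu=\max_l(\underline w_l-w_l)$ is positive and attained at $k$. We claim that

$$I_k^0\ge\frac{p_k}{\eta\,\underline w_k}.\tag{23}$$

In case (a), define $\underline u$ by (12), with $\hat\beta$ in place of $\beta$ and $\chi=1$. Suppose the minimum of $v^0-\underline u$ were below $-\mu$. It would be attained at a load $l$, where (Q1) and (13) give $I_l^0>\underline I_l$. But $v_l^0-w_l<\underline u_l-\underline w_l$ gives $I_l^0<\underline I_l$. Hence $v^0\ge\underline u-\mu$, so $r_kI_k^0\ge\underline u_k-\underline w_k$, which is (23).

In case (b), $w_k$ is the smallest capacitor voltage. Let $y=v^0-w_k$. A negative minimum of $y$ would occur at a load with $q_l(v^0)=0$, and by (Q1) it would spread to a source. Thus $y\ge0$, and $I_l^0\le y_l/r_l$ at every load.

Consider a line $\alpha$ joining $l$ to $l'$ with $y_{l'}>y_l$. The set $\{y\le y_l\}$ contains no source, and every line on its boundary carries current inward. Hence $(y_{l'}-y_l)/R_\alpha\le y_l\,p_\Sigma/\rho$. Multiplying along a path from $k$ to a source gives

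$$v_{\rm ref}-w_k\le y_k\,e^{R_\Sigma p_\Sigma/\rho}.$$

Now $I_k^0=y_k/r_k$ and $w_k<\underline w_k$. Also $\underline w_k(v_{\rm ref}-\underline w_k)\ge v_1(v_{\rm ref}-v_1)$, because $v_{\rm ref}/2\le\underline w_k\le v_1$. So (21) gives (23).

Combining (22), (23), and the definition of $\hat\beta$, we have

$$C_k\dot w_k\ge\frac{p_k}{\underline w_k}\Big(\frac1\eta-\nu S\Big)-\frac{p_k}{w_k},\qquad C_k\dot{\underline w}_k\le\frac{p_k}{\underline w_k}\Big(\frac1\eta-\nu S-1\Big).$$

Gronwall's inequality applies as in Section III-B, and disturbed times are handled as in Section IV-A. Thus $w\ge\underline w\ge v_{\min}$ until $\hat\beta$ reaches $\sigma$.

### D. Backlog Bound

It remains to show that this never happens. On a healthy interval, put $E=\Psi(i,w)-\Psi(i^0,w)\ge0$. Taking $u=v_{\rm ref}$ at the sources, we have $\partial_i\Psi=-L\dot i-\nabla(u-v)$. Moreover

$$(u-v)^\top I=(u-v)^\top\dot I=0,\qquad (u-v)^\top I^0\ge0.$$

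Strong convexity of $\Psi$ therefore gives

$$E\le(L\dot i)^\top(i^0-i)-\tfrac12(i^0-i)^\top R(i^0-i)\le S^2/2.$$

The minimum value of $\Psi$ is continuously differentiable in $w$ with gradient $I^0$. Hence $\dot E=-\dot i^\top L\dot i+\dot w^\top J$.

While $w\ge v_{\min}$, both $r_kI_k^0$ and $r_k\pi_k/w_k$ lie in $[0,D]$, so $\|I^0-\pi/w\|_r\le M$. We also have $\theta\dot w_k=r_k(J_k+I_k^0-\pi_k/w_k)$ and $S^2\le\tau\,\dot i^\top L\dot i$. With (22), these give

$$\dot E\le-\frac{S^2}{\tau}+\frac{S^2}{4\theta}+\frac{MS}{2\theta}\le-\frac{3}{4\tau}S(S-S_0),\qquad S_0=\frac{2\tau M}{3\theta}<M.\tag{24}$$

At a restart, $2E\le P_0+\sum_kD^2/r_k\le M^2$. This bound persists, because $\sqrt{2E}\ge S_0$ implies $S\ge S_0$ and hence $\dot E\le0$. Define

$$U=\int_0^E\frac{dx}{\max(\sqrt{2x},S_0)}\in[0,M].$$

The quantity $\max(\sqrt{2E},S_0)$ is at most $S$ when $S\ge S_0$, and at least $S$ otherwise. In both cases (24) gives $\frac43\tau\dot U\le S_0-S$. Integrating over the healthy parts of $[s,t]$ yields

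$$\int_s^t\nu S\le\frac{\hat\tau}{2\theta}(t-s)+\hat\tau\,n(s,t).$$

By (20), $\hat\beta$ cannot reach $\sigma$. In summary:

**Theorem 4.** *Assume (4), assumptions 1–3 of Section V-A, and the timing constraint (20). In either case (a) or case (b), every trajectory starting from $w=v_{\rm ref}$ satisfies $w_k\ge v_{\min}$ at all loads and times, for every demand.*

Case (a) uses the same static test as a matched network. In case (b), the choice $\rho=R_\Sigma p_\Sigma$ turns (21) into

$$e\,R_\Sigma p_\Sigma\le\eta\,v_1(v_{\rm ref}-v_1).$$

This load constraint covers faults, load switching, and arbitrary rewiring together. We do not claim that the factor $e$ or the penalty $\hat\tau$ is optimal.

## VI. Design Example

Take $v_{\rm ref}=48$ V and $\tau=55$ µs, close to the values in [1], with $v_{\min}=43.2$ V. Suppose the protection system guarantees $\eta=0.9$ and $\sigma=10$ ms. Choose $c=100$ µF/W and $\rho=\tau/c$. A 35 W load then carries a 3.5 mF capacitor and a resistor of about 16 mΩ, which dissipates about 0.03% of rated power in steady state.

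By (18), every matched network with $\Delta\le102$ WΩ rides through. By (19), no matched network with $\Delta\ge109$ WΩ does. Both statements hold for any number of sources and loads.

## VII. Conclusions and Path Forward

With ideal sources and a common line time constant, a diode, a resistor, and a capacitor at each load reduce fault ride-through to a static calculation. The threshold is $\eta\Gamma_0=1$, and one set of component values per watt approaches it on all networks at once. Under further bounds, the same front end also tolerates unmatched lines and rewiring.

The results concern undervoltage. They take the protection system as given, and Eqs. (5) and (20) are the timing specifications it must meet. Several questions remain:

- Can a fault be charged only to the loads near it, so that a large network may always contain some faulted region?
- What is the exact threshold under arbitrary rewiring?
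- Does Theorem 3 hold with the resistor removed?
- Which secondary power sharing controllers preserve the comparison principle?

## References

[1] J. A. Belk, W. Inam, D. J. Perreault, and K. Turitsyn, "Stability and control of ad hoc dc microgrids," *IEEE Conference on Decision and Control*, 2016. arXiv:1603.05289.

[2] K. Cavanagh, J. A. Belk, and K. Turitsyn, "Transient stability guarantees for ad hoc dc microgrids," *IEEE Control Systems Letters*, 2018. arXiv:1707.01525.

[3] S. Chevalier, F. M. Ibanez, K. Cavanagh, K. Turitsyn, L. Daniel, and P. Vorobev, "Network topology invariant stability certificates for DC microgrids with arbitrary load dynamics," *IEEE Transactions on Power Systems*. arXiv:2011.06707.

[4] J. Liu, Y. Zhang, A. J. Conejo, and F. Qiu, "Ensuring transient stability with guaranteed region of attraction in DC microgrids," arXiv:2205.10246, 2022.

[5] Z. Sun, S. Jiang, X. Peng, X. He, and H. Geng, "Passivity-based decentralized stability criterion and active-damping design for DC microgrids," arXiv:2611.30503, 2026.

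[6] N. Monir, M. S. Sadabadi, and S. Soudjani, "Passivity-based decentralized safe policy synthesis for DC microgrids," arXiv:2612.04182, 2026.

[7] P. Cairoli, I. Kondratiev, and R. A. Dougal, "Coordinated control of the bus tie switches and power supply converters for fault protection in DC microgrids," *IEEE Transactions on Power Electronics*, 2013.

[8] M. Cespedes, L. Xing, and J. Sun, "Constant-power load system stabilization by passive damping," *IEEE Transactions on Power Electronics*, 2011.

[9] S. Y. Caliskan and P. Tabuada, "Towards Kron reduction of generalized electrical networks," *Automatica*, 2014.

[10] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[11] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

[12] L. Gan and S. H. Low, "Optimal power flow in direct current networks," *IEEE Transactions on Power Systems*, 2014.

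[13] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[14] M. Jeeninga, C. De Persis, and A. van der Schaft, "DC power grids with constant-power loads, Part II: Nonnegative power demands, conditions for feasibility, and high-voltage solutions," *IEEE Transactions on Automatic Control*, vol. 68, no. 1. arXiv:2011.09333.
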